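\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\bph}{\boldsymbol{\phi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bde}{\boldsymbol{\delta}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\fw}{\rightarrow}
\newcommand{\bw}{\leftarrow}

\begin{document}

\title{\textsc{Crossing SRAR Curves and the Direction of Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimized check loss of a quantile autoregression, as a function of the quantile, is its SRAR curve. We prove that the curves in direct and in reverse time cross for every purely causal or purely noncausal autoregression with non-Gaussian innovations of finite variance. Every weighted average of the curves selects the wrong model for some innovation law. We propose instead to select the curve with the \emph{larger} integrated squared slope. This rule is consistent, with no condition on densities or tails beyond a logarithmic moment, except for the Gaussian law and a thin family of ties. In the AR(1) model, non-Gaussian ties exist exactly when the absolute coefficient lies in an explicit sequence of intervals between $1/\sqrt3$ and $(\sqrt5-1)/2$. A vanishing correction makes the rule consistent for every non-Gaussian law.
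\end{abstract}

\section{Motivation}

Hecq and Sun (2019) choose between a causal and a noncausal autoregression by running the quantile autoregressions of Koenker and Xiao (2006) in both directions of time. At each quantile $\tau$ they compare the sums of rescaled absolute residuals (SRAR). They observe that the two curves sometimes cross, trace this to skewness and to multiple regimes, and recommend the model with the smaller area under its curve, the aggregate SRAR. The recommendation is supported by simulations.

We ask what the two curves actually reveal about the direction of time. Their heights turn out to be a poor guide. With finite variance and non-Gaussian innovations, each model fits strictly better than the other at some quantiles (Theorem~\ref{th:cross}), and no weighted average resolves the conflict for all laws (Theorem~\ref{th:agg}). Their slopes are a reliable guide. The \emph{energy}
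\[
\int_0^1\Bigl(\frac{d}{d\tau}\mathrm{SRAR}(\tau)\Bigr)^2d\tau
\]
is never smaller for the true model in the population (Theorem~\ref{th:energy}). We describe the cases of equality (Theorem~\ref{th:tie}). We then prove that the sample rule is consistent in all other cases, including all laws of infinite variance, regularly varying or not (Theorem~\ref{th:cons} and Corollary~\ref{cor:all}).

The closest later work is Jin (2023), who tests for noncausality by checking whether quantile autoregression slopes vary with $\tau$. Constant slopes are shown there to be necessary for causality, and the converse is left open. Theorem~\ref{th:tie} proves the converse under Jin's assumption of a nonzero higher cumulant, and shows that non-Gaussianity alone is not enough. Tagasovska, Chavez-Demoulin and Vatter (2020) infer causal direction from integrated quantile scores and take the ordering of the scores as an assumption. Breidt, Davis and Trindade (2001) and Andrews, Davis and Breidt (2007) estimate all-pass models by minimizing absolute deviations and rank dispersions.

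Outside quantile regression, the direction can be identified from the dependence of residuals (Peters et al., 2009; Velasco, 2022) or from their distance to the Gaussian law (Hern\'andez-Lobato et al., 2011). For structural equation models with i.i.d.\ data, Laplante, Ambroise and Humbert (2026) prove consistency of a Wasserstein criterion of the second kind under finite variance, and Mesters et al.\ (2026) obtain generic identification from the conditional mean of a residual given a regressor. The energy responds to the opposite conditional mean, that of the regressors given the residual.

Section~2 sets up the models. Section~3 studies the heights of the curves and Section~4 their energy. Section~5 concludes. The longer proofs are in the appendix.

\section{Causal and noncausal models and their SRAR curves}

Reversing time exchanges the two models, so we let the causal one be true:
\begin{equation}
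\phi(L)y_t=\varepsilon_t,\qquad \phi(z)=1-\phi_1z-\dots-\phi_pz^p,\qquad \bph=(\phi_1,\dots,\phi_p)'.
\end{equation}
Any intercept is absorbed into $\varepsilon_t$. Slopes are fitted over a set $\Theta$. The following assumptions hold throughout.
\begin{enumerate}
\item[(A1):] The order $p\ge1$ is known, $\phi_p\ne0$, and $\phi(z)\neq0$ for $|z|\le1$.
\item[(A2):] The $\varepsilon_t$ are i.i.d.\ and nondegenerate, $E\log(1+|\varepsilon_t|)<\infty$, and $y_t$ is the stationary solution.
\item[(A3):] $\Theta\subset\mathbb R^p$ is closed and convex, with $\bph$ in its interior.
\end{enumerate}
Hecq and Sun use $\Theta=\mathbb R^p$. Where a bounded set is needed, the box $|\theta_j|\le\binom pj$ works for every polynomial satisfying (A1). When the mean is finite we take it to be zero, since a shift changes none of the curves. We write $\sigma^2=\Var\varepsilon_t$.

\subsection{The two curves}

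We observe $y_{1-p},\dots,y_T$. The causal quantile autoregression (QCAR) regresses $Y_t^\fw=y_t$ on $\bx_t^\fw=(y_{t-1},\dots,y_{t-p})'$. The noncausal one (QNCAR) regresses $Y^\bw_t=y_{t-p}$ on $\bx^\bw_t=(y_{t-p+1},\dots,y_t)'$. With $\rho_\tau(u)=u(\tau-I(u<0))$, the SRAR curve divided by $T$ is, in either direction,
\begin{equation}
\hat S(\tau)=\min_{a\in\mathbb R,\ \bth\in\Theta}\frac1T\sum_{t=1}^T\rho_\tau(Y_t-a-\bth'\bx_t).
\end{equation}
For an integrable variable $A$ with quantile function $Q_A$, put
\begin{equation}\label{eq:SA}
S_A(\tau)=\min_aE\rho_\tau(A-a)=\int_\tau^1\bigl(Q_A(u)-EA\bigr)du .
\end{equation}
Since $\rho_\tau(u)=\max\{\tau u,(\tau-1)u\}$,
\begin{equation}\label{eq:dual}
S_A(\tau)\ge\Cov(A,I_F)\quad\text{for every event $F$ of probability }1-\tau .
\end{equation}
For centred $A$ and $B$, the inequality $S_A\le S_B$ on $(0,1)$ is equivalent to the convex order $A\le_{cx}B$, that is, $EH(A)\le EH(B)$ for all convex $H$ (Shaked and Shanthikumar, 2007, Theorem 3.A.5). For centred $A$ we also have
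\begin{equation}\label{eq:var}
\Var A=2\int_{\mathbb R}\bigl(E(A-a)_+-(-a)_+\bigr)da .
\end{equation}
Hence two variables that are convexly ordered and have the same finite variance have the same law.

If $E|\varepsilon_t|<\infty$, the population curves are $S(\tau)=\min_{\bth\in\Theta}S_{Y_t-\bth'\bx_t}(\tau)$. The objective $E\rho_\tau(Y_t-a-\bth'\bx_t)$ is convex. It is coercive because no nonzero combination of the regressors is degenerate. So the minimum is attained, and by the ergodic theorem and convexity $\hat S(\tau)\to S(\tau)$ almost surely. The curves are concave in $\tau$, so one null set serves for all $\tau$. Since $\varepsilon_t$ is independent of $\bx_t^\fw$, Jensen's inequality gives $S^\fw=S_\varepsilon$.

\subsection{Residuals in reverse time}

The QNCAR residual at the slope $\bph$ is the all-pass process
\begin{equation}
Z_t=Y_t^\bw-\bph'\bx^\bw_t=\sum_{j\ge0}b_j\varepsilon_{t-j},\qquad b(z)=\sum_{j\ge0}b_jz^j=\frac{z^p\phi(1/z)}{\phi(z)}.
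\end{equation}

\begin{lemma}\label{lem:allpass}
(i) $\sum b_j^2=1$ and $b_0=-\phi_p$. The $b_j$ decay geometrically, and infinitely many are nonzero.

(ii) For every $\bth$ we have $Y^\bw_t-\bth'\bx^\bw_t=\sum_jc_j\varepsilon_{t-j}$ with $\sum c_j^2\ge1$. Equality holds only for $\bth=\bph$.

(iii) $V_t:=\varepsilon_t-b_0Z_t$ equals $\boldsymbol d'\bx_t^\bw$ for a fixed vector $\boldsymbol d$.
\end{lemma}

\begin{proof}
On the unit circle $|b|=1$. The zeros of the numerator lie inside the circle and those of the denominator outside, so $b$ is not a polynomial. This gives (i). The regressors have the linearly independent transfer functions $z^k/\phi(z)$, $0\le k<p$. Each is orthogonal to $b$, because the inner product is the mean of $z^{p-k}/\phi(z)$ over the circle. This gives (ii). For (iii), $y_{t-p}$ cancels in $\varepsilon_t+\phi_pZ_t$.
\end{proof}

Let $\chi$ be the characteristic function of $\varepsilon_t$. If $\sigma^2<\infty$, then $v(s)=s^{-2}\log\chi(s)$ is continuous near zero, with $v(0)=-\sigma^2/2$. We need a version of the argument of P\'olya (1923).

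\begin{lemma}\label{lem:polya}
Let $\sigma^2<\infty$ and $|\lambda|\max_j|b_j|\le1$. If $v(s)=\sum_jb_j^2v(\lambda b_js)$ near zero, then $\varepsilon_t$ is Gaussian. In particular ($\lambda=1$), $Z_t$ and $\varepsilon_t$ have the same law only in the Gaussian case.
\end{lemma}

\begin{proof}
Let $s^*$ maximize $|v-v(0)|$ on a small symmetric interval. By the equation, each point $\lambda b_js^*$ with $b_j\neq0$ is also a maximizer. These points tend to zero, so $v$ is constant on the interval. A characteristic function that is Gaussian near zero is Gaussian.
\end{proof}

\section{SRAR as a measure of fit}

\subsection{Crossing is unavoidable}

Let $n$ and $\Phi$ be the standard normal density and distribution function. A standard normal $N$ has $S_N(\Phi(z))=n(z)$. The ratio of the true curve to this benchmark is
\begin{equation}
R(z)=S_\varepsilon(\Phi(z))/n(z).
\end{equation}

\begin{theorem}[Crossing]\label{th:cross}
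Let $\varepsilon_t$ be non-Gaussian with $E|\varepsilon_t|<\infty$.
\begin{enumerate}
\item[(i)] $S^\fw<S^\bw$ on some interval of quantiles. If $R$ attains its infimum at $z_*$, there is such an interval around $\Phi(z_*)$.
\item[(ii)] If $\sigma^2<\infty$, then $S^\bw<S^\fw$ on another interval.
\end{enumerate}
With finite variance, therefore, the sample curves almost surely cross for all large $T$.
\end{theorem}

\begin{proof}See the appendix.\end{proof}

Skewness is thus not needed for a crossing. With Student innovations of more than two degrees of freedom the curves are symmetric about $\tau=1/2$, and so cross at least twice. The symmetric non-Gaussian examples of Hecq and Sun, $t(1)$ and $t(2)$, both have infinite variance.

The variance condition in (ii) cannot be dropped. For symmetric stable innovations of index $\alpha\in(1,2)$, every reverse residual is distributed as $(\sum|c_j|^\alpha)^{1/\alpha}\varepsilon_t$. The factor exceeds one by Lemma~\ref{lem:allpass}, so $S^\fw<S^\bw$ on all of $(0,1)$.

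\begin{remark*}
For an integrable Gaussian scale mixture $\varepsilon_t=\Sigma N$, \eqref{eq:dual} gives $R\ge E\Sigma=R(0)$. Part (i) then says that the median selects correctly, in agreement with the theory of least absolute deviations (see Breidt, Davis and Trindade, 2001).
\end{remark*}

\subsection{Aggregation over quantiles}

\begin{theorem}\label{th:agg}
Let $w$ be any probability measure on $(0,1)$, let $J(u)=w((0,u])$, and let $U$ be standard uniform. If $\varepsilon_t$ is distributed as $J(U)-EJ(U)$, then for every $\bph$ satisfying (A1),
\[
\int S^\bw dw<\int S^\fw dw .
\]
The $w$-weighted SRAR criterion then almost surely selects the wrong model for all large $T$.
\end{theorem}

\begin{proof}
By \eqref{eq:SA} and Fubini's theorem, $\int S_A\,dw=\Cov(Q_A(U),J(U))$. Hence $\int S^\fw dw=\sigma^2$. Since $\Var Z_t=\sigma^2$, the Cauchy--Schwarz inequality gives $\int S^\bw dw\le\int S_Z\,dw\le\sigma^2$. Equality in the last step would give $Z_t$ the law of $\varepsilon_t$. Lemma~\ref{lem:polya} excludes this, because $J(U)$ is bounded and nondegenerate. The statement on samples follows by bounded convergence.
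\end{proof}

In particular, the aggregate SRAR criterion is inconsistent for every autoregression with uniform innovations. Since $|S_A-S_B|\le E|A-B|$, the failure persists if a small independent Gaussian term is added to the innovations, which gives them a smooth positive density.

\section{The energy criterion}

\subsection{The energy of a SRAR curve}

Define $\En(S)=\int_0^1S'(\tau)^2d\tau$. By \eqref{eq:SA}, $\En(S_A)=\Var A$. Since $\partial\rho_\tau(u)/\partial\tau=u$, the derivative $\hat S'(\tau)$, where it exists, is the mean residual of the $\tau$-th quantile regression. Thus
\begin{equation}
\En(\hat S)=\int_0^1\bigl(\bar Y-\hat a(\tau)-\hat{\bth}(\tau)'\bar{\bx}\bigr)^2d\tau ,
\end{equation}
which requires only the regressions already run for the SRAR plot. The function $\hat a(\tau)+\hat{\bth}(\tau)'\bar{\bx}$ is the empirical quantile function of Bassett and Koenker (1982). \emph{The energy criterion selects the direction with the larger $\En(\hat S)$.}

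The larger value is the right one for the following reason. With the slope held at $\bph$, both directions have energy $\sigma^2$. Letting the slope depend on $\tau$ can only lower a concave curve and its energy, and only the misspecified model has any use for this freedom. The next lemma bounds the loss of energy from both sides. It holds under any probability measure, including an empirical one.

\begin{lemma}\label{lem:defect}
Let $(Y,\bx)$ be square integrable, $S=\inf_{\bth\in\Theta}S_{Y-\bth'\bx}$, $Z=Y-\bph'\bx$ and $D=\Var Z-\En(S)$.
\begin{enumerate}
\item[(i)] If $h$ is nondecreasing and $1$-Lipschitz and $\bph+\bde\in\Theta$, then
\[
D\ge2\Cov(\bde'\bx,h(Z))-\Var(\bde'\bx).
\]
In particular $D\ge0$.
\item[(ii)] If $\Theta$ is bounded, then $D\le2\operatorname{diam}(\Theta)\int_{\mathbb R}|\Cov(\bx,I(Z>a))|\,da$.
\end{enumerate}
\end{lemma}

\begin{proof}
Centre $Y$ and $\bx$. The function $S$ is concave and $0\le S\le S_Z$. Hence $S=S_W$ for the centred variable $W=-S'(U)$, with $U$ uniform. We have $\En(S)=\Var W$, and $W\le_{cx}Z-\bde'\bx$ whenever $\bph+\bde\in\Theta$.

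(i) Let $H'=h$. The function $z^2/2-H(z)$ is convex and $W\le_{cx}Z$, so $EH(Z)-EH(W)\le D/2$. Since $H$ is convex and $H''\le1$,
\[
EH(W)\le EH(Z-\bde'\bx)\le EH(Z)-E[\bde'\bx\,h(Z)]+\tfrac12\Var(\bde'\bx).
\]
Combining the two inequalities proves (i).

(ii) Fix $a$ and put $\tau=P(Z\le a)$. Apply \eqref{eq:dual} to each residual with $F=\{Z>a\}$. This gives
\[
E(W-a)_+\ge S(\tau)-a(1-\tau)\ge E(Z-a)_+-\operatorname{diam}(\Theta)\,|E[\bx I(Z>a)]| .
\]
Integrate over $a$ and use \eqref{eq:var}.
\end{proof}

\begin{theorem}[Energy inequality]\label{th:energy}
If $\sigma^2<\infty$, then $\En(S^\bw)\le\En(S^\fw)=\sigma^2$. The following are equivalent:
\begin{enumerate}
\item[(a)] the two energies are equal;
\item[(b)] $E[\bx^\bw_t\mid Z_t]=0$;
\item[(c)] one slope vector is optimal for the QNCAR at every quantile.
\end{enumerate}
\end{theorem}

\begin{proof}
The inequality is $D\ge0$. If $D=0$, let $\bde\to0$ along any direction in Lemma~\ref{lem:defect}(i). We find $E[\bx^\bw_th(Z_t)]=0$ for every nondecreasing Lipschitz $h$, which is (b). By Jensen's inequality, (b) implies (c) with the slope $\bph$. Under (c), $\En(S^\bw)$ is the variance of a single residual. This is at least $\sigma^2$ by Lemma~\ref{lem:allpass}(ii), so (a) holds.
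\end{proof}

\begin{remark*}
Let $p=1$, $\phi_1=1/2$, $\Theta=\mathbb R$, and let $\varepsilon_t$ equal $0$ or $1/2$ with equal probabilities, so that $y_t$ is standard uniform. The reverse residual at the slope $2u\in[0,1]$ is $(1-u)y_{t-1}-2u\varepsilon_t$. Its loss is $(1-u)\tau(1-\tau)/2+u^2/(8-8u)$ when $\min(\tau,1-\tau)\ge u/(2-2u)$. The minimum is at $1-u=(1+4\tau(1-\tau))^{-1/2}$, which gives
\[
S^\fw(\tau)=\tfrac14\min(\tau,1-\tau),\qquad S^\bw(\tau)=\tfrac14\bigl(\sqrt{1+4\tau(1-\tau)}-1\bigr).
\]
The wrong model fits better exactly for $2/5<\tau<3/5$. The energies are $\En(S^\fw)=0.0625$ and $\En(S^\bw)=(\sqrt2\log(1+\sqrt2)-1)/4\approx0.0616$.
\end{remark*}

\subsection{Ties}

We call the model a \emph{tie} if $\sigma^2<\infty$ and (a)--(c) hold. Gaussian models are ties. Condition (b) says that certain linear forms in the innovations have zero regression on another. Problems of this kind, and the appearance of non-Gaussian solutions, go back to Linnik (1953); see Kagan, Linnik and Rao (1973). Here Lemma~\ref{lem:allpass}(iii) leads to an equation with positive weights, which can be solved. Put
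\[
M(q)=|b_0|^{2-q}\sum_{j\ge0}|b_j|^q\qquad(q>0).
\]
This function is strictly convex and $M(2)=1$, so $M(q)=1$ has at most one other root.

\begin{theorem}[Ties]\label{th:tie}\
\begin{enumerate}
\item[(i)] In a non-Gaussian tie, $M(\alpha)=1$ for some $\alpha\in\bigcup_{k\ge1}(4k,4k+2)$, and
\begin{equation}\label{eq:form}
|\chi(s)|=\exp\bigl(-\sigma^2s^2/2-B(\log|s|)\,|s|^\alpha\bigr),
\end{equation}
where $B\ge0$ is continuous, periodic and not identically zero. Moreover $E\varepsilon_t^4<\infty$, $E|\varepsilon_t|^\alpha=\infty$, and every cumulant of order at least three that exists is zero.
\item[(ii)] For $\alpha>2$, let $r_\alpha$ be the unique root in $(0,1)$ of $(1-r^2)^{\alpha-1}=r^{\alpha-2}(1-r^\alpha)$. If $p=1$, some non-Gaussian innovation law produces a tie if and only if
\[
|\phi_1|\in\bigcup_{k\ge1}(r_{4k},r_{4k+2}).
\]
The root $r_\alpha$ is strictly increasing in $\alpha$, with $r_4=1/\sqrt3$ and $r_\alpha\to(\sqrt5-1)/2$.
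\end{enumerate}
\end{theorem}

\begin{proof}See the appendix.\end{proof}

There is therefore no tie if the fourth moment is infinite, or if the skewness or the excess kurtosis is nonzero. Nor is there one for a non-Gaussian law with all moments finite. The first interval in (ii) is approximately $(0.5774,0.5909)$. The examples have $\chi(s)=\exp(-s^2/2-c|s|^\alpha)$ and smooth positive densities.

\begin{remark*}
Part (i) also covers the mixed models $\pi(L)\phi(L^{-1})y_t=\varepsilon_t$ considered by Jin (2023), where $\pi$ has degree $r$ and no zeros in the closed unit disc. Regress $y_t$ on $r+p$ lags, with unrestricted slopes. The least squares residual is $Z_t=\sum_jb_j\varepsilon_{t-p+j}$, and $\varepsilon_{t-p}-b_0Z_t$ is a combination of the lags. The proofs use nothing else. So, with finite variance, the slopes must vary over $(0,1)$ unless the law is Gaussian or has all the properties in (i).
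\end{remark*}

\subsection{Consistency}

Write $s_T^2=T^{-1}\sum_{t=1}^T\varepsilon_t^2$ and $\Delta_T=\En(\hat S^\fw)-\En(\hat S^\bw)$.

\begin{theorem}[Consistency]\label{th:cons}\
\begin{enumerate}
\item[(i)] If $E\varepsilon_t^2<\infty$ and the model is not a tie, then $\liminf\Delta_T>0$ almost surely.
\item[(ii)] If $E\varepsilon_t^2=\infty$ and $\Theta$ is bounded, then $P(\Delta_T>T^{-\eta}s_T^2)\to1$ for every $\eta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}See the appendix.\end{proof}

In (ii) the innovations need not have a mean or belong to a domain of attraction, so there may be no limiting curves. The proof compares the two energies within the sample.

Ties can be broken from the same curves by the normal-scores correlation, which is equivalent to the Wasserstein measure of non-Gaussianity used by Laplante, Ambroise and Humbert (2026). Put
\[
\kappa(S)=-\En(S)^{-1/2}\int_0^1S'(\tau)\Phi^{-1}(\tau)\,d\tau\in[0,1],\qquad
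\En_T(S)=\En(S)\bigl(1-T^{-1/3}\kappa(S)\bigr),
\]
with $\kappa(0)=0$.

\begin{corollary}\label{cor:all}
If $\Theta$ is bounded, then $P\bigl(\En_T(\hat S^\fw)>\En_T(\hat S^\bw)\bigr)\to1$ for every non-Gaussian law satisfying (A2).
\end{corollary}

\begin{proof}See the appendix.\end{proof}

Gaussian autoregressions are time reversible, so no rule can cover them as well.

\section{Conclusions}

With finite variance, a crossing in a SRAR plot is a consequence of non-Gaussianity itself, and averaging the curves can select the wrong model with probability tending to one. The two curves nevertheless determine the direction of time for every non-Gaussian law. Apart from the ties of Theorem~\ref{th:tie}, it suffices to choose the curve with the larger energy.

These results are asymptotic and take the order as known. The energy gap can be small, as the example in Section~4.1 shows. We do not claim that the rule improves on the aggregate SRAR in small samples for laws where the latter is consistent.

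\appendix
\section*{Appendix}

\subsection*{Proof of Theorem~\ref{th:cross}}

The function $R$ is continuous and positive. By \eqref{eq:SA}, it is constant only if $\varepsilon_t$ is Gaussian. We show that if (i) failed, $R$ would be superharmonic for a recurrent Markov chain.

\emph{Step 1: a lower bound.} Let $(c_j)$ be summable with $\sum c_j^2=1$. We claim that
\begin{equation}\label{eq:OU}
S_{\sum c_j\varepsilon_j}(\Phi(z))\ge n(z)\sum_jc_j^2\,ER\Bigl(c_jz+\sqrt{1-c_j^2}\,N\Bigr).
\end{equation}
We use the coordinatewise Gaussian coupling, as in Johnson and Samworth (2005). Write $\varepsilon_j=g(N_j)$, where $g=Q_\varepsilon\circ\Phi$ and the $N_j$ are independent standard normals. Then $\bar N=\sum c_jN_j$ is standard normal. By \eqref{eq:dual}, the left side of \eqref{eq:OU} is at least $\sum c_jE[g(N_j)I(\bar N>z)]$.

The function $Rn=S_\varepsilon\circ\Phi$ has derivative $-gn$ and vanishes at $\pm\infty$. For $|c_j|<1$ put $\omega=(1-c_j^2)^{1/2}$. Integration by parts gives
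\begin{align*}
E[g(N_j)I(\bar N>z)]&=\int g(x)n(x)\,\Phi\Bigl(\frac{c_jx-z}{\omega}\Bigr)dx
=c_j\int R(x)\,\frac{n(x)}{\omega}\,n\Bigl(\frac{z-c_jx}{\omega}\Bigr)dx\\
&=c_j\,n(z)\,ER(c_jz+\omega N).
\end{align*}
The last step uses the symmetry of the bivariate normal density in $(x,z)$. For $c_j=\pm1$ the same identity follows directly from \eqref{eq:SA}. This proves \eqref{eq:OU}.

\emph{Step 2: a maximum principle.} Suppose that $z$ minimizes $R(x)+\eta x^2$ over $\mathbb R$ for some $\eta\ge0$, and that $S^\bw(\Phi(z))\le S^\fw(\Phi(z))$. Write an optimal reverse residual at this quantile as $\lambda\sum c_j\varepsilon_{t-j}$, with $\sum c_j^2=1$ and $\lambda>0$. By Lemma~\ref{lem:allpass}, $\lambda\ge1$, and $\lambda=1$ forces $c=b$. Draw an index $K$ with $P(K=j)=c_j^2$, independently of $N$, and put $\zeta=c_Kz+(1-c_K^2)^{1/2}N$. Then \eqref{eq:OU} gives
\begin{equation}\label{eq:super}
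R(z)\ge\lambda\,ER(\zeta).
\end{equation}
No $c_j$ equals $\pm1$. Otherwise $\zeta=\pm z$, so that $R(\zeta)\ge R(z)$ by the choice of $z$. Then $\lambda=1$ and $c=b$, which has infinitely many nonzero terms. It follows that $\sum c_j^4<1$ and that $\zeta$ has a positive density on $\mathbb R$.

If $\eta=0$, then \eqref{eq:super} gives $ER(\zeta)\le\min R$. So $R$ is constant, a contradiction. Hence $S^\fw<S^\bw$ at $\Phi(z_*)$ for any minimizer $z_*$ of $R$, and nearby by continuity.

If $\eta>0$, then $R(z)+\eta z^2\le ER(\zeta)+\eta E\zeta^2\le R(z)+\eta E\zeta^2$. Therefore
\[
0\le E\zeta^2-z^2=\Bigl(1-\sum_jc_j^4\Bigr)(1-z^2),
\]
and $|z|\le1$.

Now suppose that $S^\bw\le S^\fw$ everywhere. For each $\eta>0$ the function $R(x)+\eta x^2$ has a minimizer, and we have just shown that it lies in $[-1,1]$. A limit point of these minimizers as $\eta\downarrow0$ minimizes $R$. This contradicts the case $\eta=0$, and (i) is proved.

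\emph{Step 3: part (ii).} If $S^\fw\le S^\bw$ everywhere, then $S_\varepsilon\le S_Z$, that is, $\varepsilon_t\le_{cx}Z_t$. The variances are equal, so the laws are equal. Lemma~\ref{lem:polya} then makes $\varepsilon_t$ Gaussian. \qed

\subsection*{Proof of Theorem~\ref{th:tie}}

We use three classical results. By Cram\'er's theorem, independent summands of a Gaussian variable are Gaussian. By Marcinkiewicz's theorem, the exponential of a polynomial of degree above two is not a characteristic function. The third is the theorem of Deny (1960); see also Ramachandran and Lau (1991). Let $\mu$ be a probability measure on $\mathbb R$ that is not concentrated at $0$. Let $u\ge0$ be continuous, with $u(x)=\int u(x+y)\mu(dy)$ for all $x$. Then $u(x)=\sum_\gamma B_\gamma(x)e^{\gamma x}$, where $\gamma$ runs over the at most two real roots of $\int e^{\gamma y}\mu(dy)=1$. Each $B_\gamma$ is nonnegative and continuous, and has every point of the support of $\mu$ as a period.

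\emph{Step 1: a functional equation.} In a tie, $E[V_te^{isZ_t}]=0$ for all $s$, by Lemma~\ref{lem:allpass}(iii). Let $f(s)=\chi(b_0s)$ and $k(s)=\prod_{j\ge1}\chi(b_js)$. These are the characteristic functions of the independent variables $b_0\varepsilon_t$ and $Z_t-b_0\varepsilon_t$, and
\[
b_0V_t=(1-b_0^2)\,b_0\varepsilon_t-b_0^2\,(Z_t-b_0\varepsilon_t).
\]
So the condition reads $(1-b_0^2)f'k=b_0^2fk'$. On the largest interval around zero where $fk\ne0$, it is equivalent to $(1-b_0^2)\log f=b_0^2\log k$, that is, to
\begin{equation}\label{eq:fe}
v(b_0s)=\sum_{j\ge0}b_j^2\,v(b_js).
\end{equation}
Let the law be non-Gaussian. Lemma~\ref{lem:polya} with $\lambda=1/b_0$ shows that $\beta:=\max_j|b_j|>|b_0|$. Suppose that $\chi$ has a smallest positive zero $s_0$. Since $\sum_j|1-\chi(b_js)|<\infty$, the product $k$ vanishes only where one of its factors does. Hence $|f|^{1-b_0^2}=|k|^{b_0^2}$ on $[0,s_0/\beta)$. But $k(s_0/\beta)=0\ne f(s_0/\beta)$, a contradiction. So $\chi$ has no zeros, and \eqref{eq:fe} holds on $\mathbb R$.

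\emph{Step 2: its solutions.} Apply Deny's theorem to $u(x)=-e^{-2x}\log|\chi(e^x)|$. By \eqref{eq:fe}, we may take for $\mu$ the measure with mass $b_j^2$ at $\log|b_j/b_0|$ for each $b_j\ne0$. The exponents solve $M(2+\gamma)=1$. As $x\to-\infty$ we have $u(x)\to\sigma^2/2$. So there is no term with $\gamma<0$, and $B_0\equiv\sigma^2/2$. If there were no other term, $|\chi|^2$ would be Gaussian, and so would $\chi$ by Cram\'er's theorem. This proves \eqref{eq:form} with $\alpha>2$ and $M(\alpha)=1$.

\emph{Step 3: the possible exponents.} Let $\xi=\varepsilon_1-\varepsilon_2$. As $s\downarrow0$,
\begin{equation}\label{eq:exp}
E\cos s\xi=e^{-\sigma^2s^2}-2B(\log s)s^\alpha+o(s^\alpha).
\end{equation}
Let $P_l$ be the Taylor polynomial of the cosine of degree $2l$, so that $(-1)^{l+1}(\cos-P_l)\ge0$. Define the integer $m\ge1$ by $2m\le\alpha<2m+2$. Suppose that $E\xi^{2l-2}<\infty$ with $1\le l\le m$. Then \eqref{eq:exp} gives $E[\cos s\xi-P_{l-1}(s\xi)]=O(s^{2l})$, and Fatou's lemma gives $E\xi^{2l}<\infty$. By induction, $E\xi^{2m}<\infty$.

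If $\alpha=2m$, Taylor's formula and \eqref{eq:exp} show that $B(\log s)$ converges as $s\downarrow0$. Then $B$ is a positive constant, contrary to Marcinkiewicz's theorem. So $\alpha>2m$, and
\[
E[\cos s\xi-P_m(s\xi)]=-2B(\log s)s^\alpha+o(s^\alpha).
\]
Let $s\downarrow0$ along a sequence on which $B(\log s)$ is a positive constant. The left side has sign $(-1)^{m+1}$, so $m$ is even. Thus $\alpha\in(4k,4k+2)$ for some $k\ge1$, and $E\varepsilon_t^4<\infty$. If $E|\varepsilon_t|^\alpha$ were finite, the left side would be $o(s^\alpha)$ by dominated convergence, because $|\cos x-P_m(x)|\le C\min(x^{2m},x^{2m+2})$. So this moment is infinite.

Suppose that the cumulant $\varkappa_l$ of order $l\ge3$ exists. Then $2<l<\alpha$, so $M(l)<1$ by strict convexity. Equation \eqref{eq:fe} says that $\log\chi(b_0s)=b_0^2\log Ee^{isZ_t}$. Hence $\varkappa_l\,(b_0^{l-2}-\sum_jb_j^l)=0$. The bracket is nonzero because $M(l)<1$. This completes (i).

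\emph{Step 4: order one.} Let $r=|\phi_1|$. Then $|b_0|=r$ and $|b_j|=(1-r^2)r^{j-1}$ for $j\ge1$, so
\[
M(\alpha)=r^2+(1-r^2)H_\alpha(r),\qquad H_\alpha(r)=\Bigl(\frac{1-r^2}{r}\Bigr)^{\alpha-2}\frac{1-r^2}{1-r^\alpha}.
\]
For $\alpha>2$ both factors of $H_\alpha$ decrease in $r$, and $H_\alpha$ falls from $\infty$ to $0$. Hence $H_\alpha(r)=1$ has a unique root $r_\alpha$, which is continuous in $\alpha$. If $\alpha'>\alpha$, strict convexity of $M$ gives $H_{\alpha'}(r_\alpha)>1$, so $r_{\alpha'}>r_\alpha$. One checks that $H_4(1/\sqrt3)=1$. The second factor of $H_\alpha$ lies between $2/\alpha$ and $1$, so $(1-r_\alpha^2)/r_\alpha\to1$. This gives the stated limit. Necessity in (ii) now follows from (i).

For sufficiency, let $r=r_\alpha$ with $4k<\alpha<4k+2$, $k\ge1$, and put $\chi_c(s)=\exp(-s^2/2-c|s|^\alpha)$. The construction is of Linnik's type, and we verify that $\chi_c$ is a characteristic function for small $c>0$. Write $\chi_c=e^{-s^2/2}-cF+G_c$, where
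\[
F(s)=|s|^\alpha e^{-s^2/2},\qquad G_c(s)=c^2|s|^{2\alpha}e^{-s^2/2}\int_0^1(1-u)e^{-uc|s|^\alpha}du .
\]
Denote inverse Fourier transforms by a check. Rotating the half-line of integration by the angle $\pi/8$ and rescaling gives
\[
|x|^{\alpha+1}\check F(x)\to-\pi^{-1}\Gamma(\alpha+1)\sin(\pi\alpha/2)<0\qquad(|x|\to\infty).
\]
We have $\alpha+1<4k+3<2\alpha$. For $c\le1$, the derivatives of $G_c$ up to order $4k+3$ are continuous and have $L^1$ norm $O(c^2)$. So $|\check G_c(x)|\le Cc^2(1+|x|)^{-\alpha-1}$. For small $c$ it follows that $\check\chi_c=n-c\check F+\check G_c$ is positive outside a fixed compact interval. On that interval it equals $n+O(c)$ and is positive too. Thus $\check\chi_c$ is a smooth positive density with variance one.

Since $M(\alpha)=1$, this law satisfies \eqref{eq:fe}. Reading Step 1 backwards gives $E[V_t\mid Z_t]=0$. Here $V_t=(1-\phi_1^2)y_t$, so condition (b) of Theorem~\ref{th:energy} holds. \qed

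\subsection*{Proof of Theorem~\ref{th:cons}}

Hats denote empirical moments over $t=1,\dots,T$. Put $\hat D^\fw=\widehat{\Var}\,\varepsilon-\En(\hat S^\fw)$ and $\hat D^\bw=\widehat{\Var}\,Z-\En(\hat S^\bw)$. Lemma~\ref{lem:defect} applies to both.

\medskip\noindent\textbf{Part (i).} The concave functions $\hat S^\fw$ converge to $S_\varepsilon$, so their derivatives converge almost everywhere. By Fatou's lemma, $\liminf\En(\hat S^\fw)\ge\sigma^2$ almost surely. Since (b) fails, $\Cov(\bx_t^\bw,h(Z_t))\ne0$ for some nondecreasing $1$-Lipschitz $h$. For a suitable small $\bde$, the population lower bound in Lemma~\ref{lem:defect}(i) is then positive. By the ergodic theorem, $\liminf\hat D^\bw>0$ and $\widehat{\Var}\,Z\to\sigma^2$. Hence $\limsup\En(\hat S^\bw)<\sigma^2$.

\medskip\noindent\textbf{Part (ii).} Let $m_q=T^{-1}\sum_t|\varepsilon_t|^q$, and let $\|\cdot\|_q$ be the empirical $L^q$ norm. Let $\mathcal G$ be generated by the order statistics of $\varepsilon_1,\dots,\varepsilon_T$. Given $\mathcal G$, the innovations are in uniformly random order. Steps 1 and 2 hold for every law satisfying (A2).

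\emph{Step 1: periodic approximation.} Let $\varepsilon_t^\circ$ be the $T$-periodic extension of $\varepsilon_1,\dots,\varepsilon_T$. Define $y^\circ=\phi(L)^{-1}\varepsilon^\circ$, and define $\bx^\circ$, $Z^\circ$ and $V^\circ$ from $y^\circ$. The difference $y_t-y_t^\circ$ solves the homogeneous recursion for $1\le t\le T$. Its $p$ initial values are $O_p(s_T)$, because $y_t=O_p(1)$, $\liminf s_T>0$ and $E[\,|y_t^\circ|\mid\mathcal G]\le Cs_T$. Therefore
\begin{equation}\label{eq:circ}
\sum_{t=1-p}^T|y_t-y_t^\circ|=O_p(s_T).
\end{equation}
Since $|b|=1$ on the unit circle, the discrete Parseval identity gives $\widehat{\Var}\,Z^\circ=\widehat{\Var}\,\varepsilon$. With \eqref{eq:circ}, this yields
\begin{equation}\label{eq:gap}
\Delta_T=\hat D^\bw-\hat D^\fw+O_p(s_T^2T^{-1/2}).
\end{equation}

\emph{Step 2: the true model loses little energy.} Let $u,u'\in\mathbb R^T$ each have mean zero and mean square one, and let $\varpi$ be a uniform permutation. For $j\not\equiv0\pmod T$ put $\xi_t=u_{\varpi(t)}u'_{\varpi(t-j)}$, with indices modulo $T$. Then $E\xi_t^2\le2$. For each $t$, at most three terms $\xi_{t'}$ share an index with $\xi_t$. For the others, inclusion--exclusion over coinciding indices gives
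\[
T(T-1)(T-2)(T-3)\,E\xi_t\xi_{t'}=\sum u_i^2\sum u_i'^2+2\Bigl(\sum u_iu_i'\Bigr)^2-6\sum u_i^2u_i'^2 ,
\]
which is at most $9T^2$ in absolute value. Hence $E(T^{-1}\sum\xi_t)^2\le C/T$.

Let $\omega(a)$ be the empirical standard deviation of $I(\varepsilon_t>a)$. The forward regressor $\bx_t^\circ$ is a combination of the $\varepsilon^\circ_{t-j}$, $j\ge1$, with geometrically decaying coefficients. Use the bound just proved for $j<T$ and the Cauchy--Schwarz inequality for $j\ge T$. This gives
\[
E\bigl[\,|\widehat{\Cov}(\bx^\circ,I(\varepsilon>a))|\bigm|\mathcal G\bigr]\le Cs_TT^{-1/2}\omega(a).
\]
By \eqref{eq:circ}, replacing $\bx^\circ$ by $\bx^\fw$ changes the covariance by at most $O_p(s_TT^{-1/2})\,\omega(a)$, uniformly in $a$. Now $\omega(a)\le\min(1,s_T/|a|)$, and $\omega(a)=0$ for $|a|>\sqrt T s_T$. So $\int\omega\le s_T(2+\log T)$, and Lemma~\ref{lem:defect}(ii) gives
\begin{equation}\label{eq:fw}
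\hat D^\fw=O_p(s_T^2T^{-1/2}\log T).
\end{equation}

\emph{Step 3: a self-normalized law of large numbers.} Now let $E\varepsilon_t^2=\infty$, so that $s_T\to\infty$ almost surely. For every $K$ we have $m_1\le K+s_T\hat P(|\varepsilon|>K)^{1/2}$. Hence $m_1/s_T\to0$ almost surely.

Choose $q$ with $0<q-2<\min(\eta,1/4)$ and $M(q)\ne1$. Put $g(z)=z|z|^{q-2}$ and $G(x,z)=xg(z)$. We have $V_t=\sum e_j\varepsilon_{t-j}$ with $e_j=I(j=0)-b_0b_j$, and
\[
\Lambda:=\sum_jG(e_j,b_j)=g(b_0)\bigl(1-M(q)\bigr)\ne0 .
\]
We claim that
\begin{equation}\label{eq:lln}
\widehat{\Cov}(V,g(Z))=(\Lambda+o_p(1))\,m_q .
\end{equation}
For $w,w'\in\mathbb R^2$ we have $|G(w)-G(w')|\le C|w-w'|(|w|+|w'|)^{q-1}$. Put $w_{tj}=(e_j,b_j)\varepsilon^\circ_{t-j}$ and fix $J$. By H\"older's inequality, \eqref{eq:circ} and $s_T\le m_q^{1/q}$,
\[
\frac1T\sum_t\Bigl|G(V_t,Z_t)-G\Bigl(\sum_{j\le J}w_{tj}\Bigr)\Bigr|\le\Bigl(C\sum_{j>J}|b_j|+o_p(1)\Bigr)m_q ,
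\]
where $C$ does not depend on $J$. Comparing the inner sum with its largest term gives
\[
\Bigl|G\Bigl(\sum_{j\le J}w_{tj}\Bigr)-\sum_{j\le J}G(w_{tj})\Bigr|\le C_J\sum_{i,j\le J,\ i\ne j}|\varepsilon^\circ_{t-i}|^{q-1}|\varepsilon^\circ_{t-j}| .
\]
For $T>J$, each product on the right has conditional mean at most $2m_{q-1}m_1\le2m_qm_1/s_T=o(m_q)$ given $\mathcal G$. Also $T^{-1}\sum_tG(w_{tj})=G(e_j,b_j)m_q$ exactly. Letting $T\to\infty$ and then $J\to\infty$, we obtain $T^{-1}\sum_tV_tg(Z_t)=(\Lambda+o_p(1))m_q$. Finally, $|\bar V|\le Cm_1+O_p(s_T/T)=o_p(m_q^{1/q})$, while the mean of $|g(Z_t)|$ is at most $\|Z\|_q^{q-1}=O_p(m_q^{1-1/q})$. This proves \eqref{eq:lln}.

\emph{Step 4: the wrong model loses more.} The following statements hold with probability tending to one. We have $\widehat{\Var}\,V\le5s_T^2$ and $\max_t|Z_t|\le K_T:=(1+\sum|b_j|)\sqrt T s_T$. Let $h=g/((q-1)K_T^{q-2})$ on $[-K_T,K_T]$, extended by constants. This function is nondecreasing and $1$-Lipschitz. By \eqref{eq:lln} and $m_q\ge s_T^q$, there is a constant $c>0$ such that
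\[
\operatorname{sign}(\Lambda)\,\widehat{\Cov}(V,h(Z))\ge c\,s_T^2T^{-(q-2)/2}.
\]
Take $\bde=\operatorname{sign}(\Lambda)(c/5)T^{-(q-2)/2}\boldsymbol d$ in Lemma~\ref{lem:defect}(i), which is allowed for large $T$. It gives
\[
\hat D^\bw\ge(c^2/5)\,s_T^2T^{-(q-2)}.
\]
Together with \eqref{eq:gap} and \eqref{eq:fw}, this proves (ii). \qed

\subsection*{Proof of Corollary~\ref{cor:all}}

The correction lowers $\En(\hat S^\fw)$ by at most $T^{-1/3}s_T^2$ and does not raise $\En(\hat S^\bw)$. So Theorem~\ref{th:cons}, with $\eta=1/4$, covers all models except ties.

Consider a non-Gaussian tie. By Theorem~\ref{th:tie}, fourth moments are finite. By \eqref{eq:form}, $Z_t$ has a bounded density. The sequence $\xi_t(a)=\bx^\bw_t\,(I(Z_t>a)-P(Z_t>a))$ is stationary, has mean zero by (b), and satisfies $E|\xi_t(a)|^2\le C/(1+a^2)$. Replace the innovations up to time $t-j$ by independent copies. This moves $(\bx_t^\bw,Z_t)$ by a geometrically small amount in $L^4$. By the bounded density and H\"older's inequality, it moves $\xi_t(a)$ by at most $C\varrho^j$ in $L^2$, for some $\varrho<1$ and uniformly in $a$. The covariance at lag $j$ is therefore at most $C\min\{(1+a^2)^{-1},\varrho^j\}$. Summing over the lags,
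\[
E\Bigl|\frac1T\sum_t\xi_t(a)\Bigr|^2\le\frac{C\log(2+|a|)}{T(1+a^2)}.
\]
The covariance in Lemma~\ref{lem:defect}(ii) vanishes for $|a|>T$ with probability tending to one. It differs from $T^{-1}\sum_t\xi_t(a)$ by $\bar{\bx}^\bw(\hat P(Z>a)-P(Z_t>a))$, whose norm has integral $O_p(T^{-1/2})$. Hence $\hat D^\bw=O_p(T^{-1/2}\log^{3/2}T)$. By \eqref{eq:gap} and \eqref{eq:fw}, $\Delta_T=o_p(T^{-1/3})$, and both energies tend to $\sigma^2$ in probability.

The derivatives of the sample curves are bounded in $L^2$ and converge almost everywhere, hence weakly, to $S_\varepsilon'$ and $S_Z'$. Therefore
\[
T^{1/3}\bigl(\En_T(\hat S^\fw)-\En_T(\hat S^\bw)\bigr)\to\sigma^2\bigl(\kappa(S_Z)-\kappa(S_\varepsilon)\bigr)\quad\text{in probability.}
\]
Now $\mathcal W(A):=2-2\kappa(S_A)$ is the squared Wasserstein distance from the standardized $A$ to $N$. For independent standardized $A_j$ and $\sum c_j^2=1$, coordinatewise coupling gives $\mathcal W(\sum c_jA_j)\le\sum c_j^2\mathcal W(A_j)$. The inequality is strict for two summands with nonzero weights that are not both Gaussian (Johnson and Samworth, 2005, Proposition 2.4; see also Laplante, Ambroise and Humbert, 2026). Apply the weak form to $Z_t-b_0\varepsilon_t$, and then the strict form to its sum with $b_0\varepsilon_t$. This gives $\mathcal W(Z_t)<\mathcal W(\varepsilon_t)$, so the limit is positive. \qed

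\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, B., Davis, R.A. and Breidt, F.J. (2007). Rank-based estimation for all-pass time series models. \emph{Annals of Statistics} 35, 844--869.

Bassett, G. and Koenker, R. (1982). An empirical quantile function for linear models with iid errors. \emph{Journal of the American Statistical Association} 77, 407--415.

Breidt, F.J., Davis, R.A. and Trindade, A.A. (2001). Least absolute deviation estimation for all-pass time series models. \emph{Annals of Statistics} 29, 919--946.

Deny, J. (1960). Sur l'\'equation de convolution $\mu=\mu*\sigma$. \emph{S\'eminaire Brelot--Choquet--Deny} 4.

Hecq, A. and Sun, L. (2019). Identification of noncausal models by quantile autoregressions. arXiv:1904.05952.

Hern\'andez-Lobato, J.M., Morales-Mombiela, P. and Su\'arez, A. (2011). Gaussianity measures for detecting the direction of causal time series. \emph{Proceedings of IJCAI}.

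Jin, W. (2023). Quantile autoregression-based non-causality testing. arXiv:2301.02937.

Johnson, O. and Samworth, R. (2005). Central limit theorem and convergence to stable laws in Mallows distance. \emph{Bernoulli} 11, 829--845.

Kagan, A.M., Linnik, Yu.V. and Rao, C.R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.

Koenker, R. and Xiao, Z. (2006). Quantile autoregression. \emph{Journal of the American Statistical Association} 101, 980--990.

Laplante, F., Ambroise, C. and Humbert, P. (2026). Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian. arXiv:2607.12832.

Linnik, Yu.V. (1953). Linear forms and statistical criteria, I and II. \emph{Ukrainskii Matematicheskii Zhurnal} 5.

Mesters, G., Ribot, A., Seigal, A. and Zwiernik, P. (2026). Causal discovery under mean independence and linearity. arXiv:2605.04381.

Peters, J., Janzing, D., Gretton, A. and Sch\"olkopf, B. (2009). Detecting the direction of causal time series. \emph{Proceedings of ICML}.

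P\'olya, G. (1923). Herleitung des Gau{\ss}schen Fehlergesetzes aus einer Funktionalgleichung. \emph{Mathematische Zeitschrift} 18, 96--108.

Ramachandran, B. and Lau, K.-S. (1991). \emph{Functional Equations in Probability Theory}. Academic Press.

Shaked, M. and Shanthikumar, J.G. (2007). \emph{Stochastic Orders}. Springer.

Tagasovska, N., Chavez-Demoulin, V. and Vatter, T. (2020). Distinguishing cause from effect using quantiles: bivariate quantile causal discovery. \emph{Proceedings of ICML}. arXiv:1801.10579.

Velasco, C. (2022). Estimation of time series models using residuals dependence measures. \emph{Annals of Statistics} 50.
\par}

\end{document}
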